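# Trust Without Overlap: Sharp Identifiability of Shared Rewards from Multi-Expert Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based reinforcement learning (PBRL) with several annotators, each annotator can be described by a signed trust that multiplies a common reward difference. Hosseini et al. (2026) proved that the reward and the trusts are identifiable up to an affine map when the comparison graph is connected and the experts are linked by identical queries. That theorem leaves out their own setting, in which experts label disjoint data and are coupled only by a reward network. We replace its hypotheses by one efficiently computable integer, the **comparison rank** $\rho$. A generic unrestricted reward on $n$ trajectories is identifiable exactly when $\rho=n-2$. Our main theorem treats analytic reward models of effective dimension $d$ that add over time, with arbitrary comparison designs and generic trajectories. Local identifiability at regular parameters holds exactly when $\rho\ge d$, and $\rho\ge d+1$ determines the reward globally, including on unseen trajectories. The global threshold is optimal for every $d\ge1$. Finally, when pairs are assigned at random and each expert receives at least two, identifiability sets in as soon as every trajectory has appeared. This takes about $\frac12 n\log n$ comparisons, whereas the overlap hypothesis can require $\Omega(n^2)$.

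## 1 Introduction

PBRL fits a reward to pairwise judgments of trajectories. When the judgments come from a crowd, some annotators follow the intended reward, some answer at random, and some oppose it. The TriTrust model of Hosseini et al. (2026) covers all three cases by giving expert $k$ an unknown real trust $\alpha_k$ in a Bradley–Terry likelihood.

Each expert then reports reward differences in a private unit, and these units must be reconciled. Theorem 1 of Hosseini et al. does so through repeated queries. It assumes that the experts of nonzero trust connect all trajectories, and that these experts form a connected graph when two are joined whenever they label the same untied pair. It concludes that the reward is determined up to an affine map.

Neither hypothesis holds when experts work on separate trajectories. Hosseini et al. point out that a shared network couples such datasets during training, and they list the absence of an identifiability result for this case among their limitations. Even without a shared network, their theorem does not say which designs fail.

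We give thresholds for both questions. The starting point is that a competing reward must satisfy a linear system once the trusts are eliminated. The generic number of independent equations in that system is a graph invariant $\rho$, and we compare it with the dimension of the reward model.

Our contributions are:

- a necessary and sufficient condition for identifiability of unrestricted rewards, which contains the earlier theorem, together with a combinatorial form of it for generic rewards (Theorem 1);
- sharp local and global thresholds for shared analytic rewards on arbitrary designs, including disconnected and fully disjoint ones (Theorem 2), with examples showing that the global threshold cannot be lowered and that the structural hypothesis cannot be dropped (Propositions 1 and 2); and
- the exact threshold under random assignment, which coincides with the threshold for experts whose trusts are known (Theorem 3).

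Section 2 discusses earlier work, Section 3 defines the comparison rank, Section 4 states the theorems, and Section 5 gives examples. The proofs are in the appendices.

## 2 Related Work

Three lines of research bear on our results: (i) ranking with annotator-specific scales, (ii) generic rank formulas from rigidity theory, and (iii) identification from finitely many generic measurements. We know of no earlier characterization of the identifying designs in the signed-trust model, for either unrestricted or shared nonlinear rewards.

### 2.1 Ranking with Annotator-Specific Scales

Jin et al. (2020) study signed annotator scales in the model of Bradley and Terry (1952). Xu et al. (2026) prove identifiability when every judge compares every pair. Yu et al. (2026) add low-rank disagreement between judges. Their main development takes each judge's own graph to be connected, and they allow disconnected graphs under additional identification constraints. Shejole et al. (2026) analyze an EM method through a restricted isometry bound whose sample size is proportional to the number of workers times the number of items. For the ordinary Bradley–Terry model, Li and Xu (2026) observe that shared linear utilities can be identifiable on a disconnected graph. The direct predecessor of our work is Theorem 1 of Hosseini et al. (2026).

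### 2.2 Generic Rank and Rigidity

Lovász (1977) computed the dimension spanned by a family of subspaces after intersection with a generic hyperplane. Raz and Wigderson (2019) give a complete proof and a strongly polynomial algorithm; see also Frank and Tardos (1988). The generic part of our Theorem 1 is a reduction to this formula. When each expert's graph is connected, the question is one-dimensional affine rigidity of a hypergraph (Whiteley, 1989; Gortler et al., 2013). Our proof of Theorem 3 first builds a large rigid set and then extends it, a strategy used for Euclidean rigidity by Lew et al. (2023).

### 2.3 Identification from Generic Measurements

Sontag (2002) showed that $2d+1$ random experiments distinguish all distinguishable values of $d$ analytic parameters. For one fixed parameter, $d+1$ measurements suffice (Gesmundo et al., 2025; Alberti et al., 2026). Li et al. (2016) obtain generic counts for linear models with unknown gains.

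Theorem 2 builds on the dimension-counting idea of these works, and when no trajectory is reused its proof is close to theirs. General designs raise a new difficulty. One trajectory enters many equations, and the coefficients of those equations depend on the same trajectories. Proposition 2 shows that the expected count can then be false. We prove that additivity of the reward over time restores it.

## 3 Model and Comparison Rank

### 3.1 Model and Identifiability

There are trajectories $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ and $K$ experts. A *design* gives expert $k$ a nonempty set $E_k$ of pairs of distinct indices, each oriented arbitrarily. For $e=(i,j)$, let $b_e\in\mathbb R^n$ be the difference of the $i$th and $j$th coordinate vectors, and put $\Delta_e y=b_e^\top y=y_i-y_j$. For a function $g$ on trajectories, write $g(\boldsymbol\tau)=(g(\tau_1),\dots,g(\tau_n))$.

Let $R$ be the true reward and $x=R(\boldsymbol\tau)$. On $e=(i,j)\in E_k$, expert $k$ prefers $\tau_i$ with probability

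$$
\sigma(\alpha_k\Delta_e x),\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1}
$$

Two parameter sets are *equivalent* if they give the same probabilities throughout the design. The pair $(R,\alpha)$ is *identifiable* in a reward class if every equivalent $(R',\alpha')$ with $R'$ in the class satisfies

$$
R'=aR+b,\qquad \alpha'=\alpha/a \tag{2}
$$

for some $a\ne0$ and $b\in\mathbb R$. Such transformations always preserve (1).

We assume that the set $A=\{k:\alpha_k\ne0\}$ of *active* experts is nonempty. We also assume that $x$ is *admissible*, meaning that each $E_k$ contains a pair with $\Delta_e x\neq0$. This is necessary for (2), because the trust of an expert who sees only ties can be changed freely. Every vector with distinct entries is admissible.

### 3.2 Eliminating the Trusts

Let $L(x)$ be the space of all $y\in\mathbb R^n$ for which there are numbers $\lambda_k(y)$ with

$$
\Delta_e y=\lambda_k(y)\,\Delta_e x\qquad(k\in A,\ e\in E_k). \tag{3}
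$$

Each $\lambda_k$ is a linear functional on $L(x)$, and $\lambda_k(x)=1$. The space $L(x)$ contains $\mathbf 1$ and $x$. It is the kernel of the matrix $M(x)$ with rows

$$
(\Delta_f x)\,b_e^\top-(\Delta_e x)\,b_f^\top\qquad(k\in A,\ e,f\in E_k). \tag{4}
$$

For $P\subseteq A$, let $\nu(P)$ be the number of edges in a spanning forest of $\bigcup_{k\in P}E_k$. The **comparison rank** is

$$
\rho=\min_{\Pi}\ \sum_{P\in\Pi}\bigl(\nu(P)-1\bigr), \tag{5}
$$

where $\Pi$ ranges over partitions of $A$ into nonempty blocks. Informally, a block of experts measures $\nu(P)$ independent differences and spends at least one of them on its unknown unit. Always $\rho\le n-2$, and the algorithms cited in Section 2.2 compute $\rho$ in polynomial time.

### 3.3 Shared Reward Models

Let $\mathcal T\subseteq\mathbb R^q$ be a connected open set of trajectories, and let $\Theta\subseteq\mathbb R^p$ be open. An *analytic class* is a family $R_\theta(\tau)$ that is real analytic on $\Theta\times\mathcal T$. Networks with tanh, sigmoid, softplus, GELU or SiLU activations are examples. Define

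$$
\mathcal G_\theta=\operatorname{span}\{1,R_\theta,\partial_{\theta_1}R_\theta,\dots,\partial_{\theta_p}R_\theta\},
\qquad d=\max_{\theta\in\Theta}\dim\mathcal G_\theta-2 .
$$

The *effective dimension* $d\le p$ discounts redundant parameters and affine changes of the reward. Call $\theta$ *regular* if $R_\theta$ is nonconstant and $\dim\mathcal G_\theta=d+2$. If $\Theta$ is connected and some reward is nonconstant, almost every $\theta$ is regular, since regularity follows from the nonvanishing of suitable analytic determinants.

For these classes, (2) is required on all of $\mathcal T$. *Local* identifiability means that (2) holds for equivalent competitors whose parameter lies in some neighborhood of $\theta$.

We need just one of the following two conditions, where $R=R_\theta$ is the true reward.

- **(S) Splicing.** There is a smooth map $\iota:(-1,1)^2\to\mathcal T$ such that $\partial_u\partial_v(R_{\theta'}\circ\iota)\equiv0$ for every $\theta'\in\Theta$, and both $\partial_u(R\circ\iota)$ and $\partial_v(R\circ\iota)$ are nonzero at $(0,0)$.
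- **(F) Fresh trajectories.** No index occurs in two comparisons made by active experts.

Condition (S) holds for every nonconstant cumulative reward $R_\theta(\tau)=\sum_{t=1}^T\hat r_\theta(z_t)$ on $\mathcal T=\mathcal X^T$ with $T\ge2$. Indeed, start $z_1$ and $z_2$ at a point where $\nabla\hat r_\theta\ne0$, and move them separately along that gradient. It also holds under constrained dynamics if a prefix and a suffix can be varied separately, with the joining state fixed, so that each changes the return to first order.

Condition (F) places no further restriction on the class. Under (F), the finest partition minimizes (5), so $\rho=\sum_{k\in A}(|E_k|-1)$.

## 4 Identifiability Thresholds

**Unrestricted rewards.** We begin in the setting of Hosseini et al., where a reward is any vector in $\mathbb R^n$. Appendix A contains the proof.

**Theorem 1 (Exact criterion).** *Fix a design and a nonzero trust vector.*

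1. *For every admissible $x$, the pair $(x,\alpha)$ is identifiable if and only if $\operatorname{rank}M(x)=n-2$.*
2. *Every admissible $x$ has $\operatorname{rank}M(x)\le\rho$, with equality outside a proper algebraic set. Hence almost every reward is identifiable if $\rho=n-2$, and none is if $\rho<n-2$.*
3. *For almost every $x$ and all $k,l\in A$, the probabilities determine $\alpha_k/\alpha_l$ if and only if some minimizing partition in (5) puts $k$ and $l$ in the same block.*

Part 1 contains the earlier theorem. A shared untied pair forces $\lambda_k=\lambda_l$ in (3), so a connected expert graph makes all these functionals equal to a single $\lambda$. A connected trajectory graph then makes $y-\lambda(y)x$ constant, which gives $\dim L(x)=2$.

**Shared rewards.** For a shared model, $\rho$ is compared with $d$ instead of $n-2$. This is our main result, proved in Appendix B.

**Theorem 2 (Identifiability of shared rewards).** *Fix an analytic class of effective dimension $d$, a parameter $\theta$ with $R_\theta$ nonconstant, and an integer $n$. There is a Lebesgue-null set $\mathcal N\subset\mathcal T^n$ such that the following statements hold for every $\boldsymbol\tau\notin\mathcal N$, every design and every nonzero trust vector, provided that (S) or (F) holds.*

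1. *If $\rho\ge d+1$, then $(R_\theta,\alpha)$ is identifiable. That is, every equivalent $(R_{\theta'},\alpha')$ has $R_{\theta'}=aR_\theta+b$ on all of $\mathcal T$ and $\alpha'=\alpha/a$.*
2. *If $\theta$ is regular, then $(R_\theta,\alpha)$ is locally identifiable if and only if $\rho\ge d$.*
3. *If the class is linear, so that $R_\theta=\sum_j\theta_j\phi_j$ with $\Theta=\mathbb R^p$, then $(R_\theta,\alpha)$ is identifiable if and only if $\rho\ge d$.*

The conclusions hold almost surely whenever the trajectories have a joint density. Since $\mathcal N$ does not depend on the design, queries may be selected after the trajectories have been inspected.

For an analytic network with $p$ weights and fresh trajectories, part 1 applies as soon as

$$
\sum_{k\in A}(|E_k|-1)\ge p+1 .
$$

Thus each expert's unknown trust costs one comparison, and the experts need not share a single trajectory.

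**Random assignment.** We return to unrestricted rewards. Suppose that expert $k$ receives $m_k\ge2$ pairs, with all pairs drawn independently and uniformly from the $\binom n2$ possibilities. Put $N=\sum_k m_k$. Appendix D proves the following.

**Theorem 3 (Random designs).** *Suppose that $x$ has distinct entries and that all trusts are nonzero. As $n\to\infty$,*

$$
\Pr\bigl(\text{every trajectory is compared, but }(x,\alpha)\text{ is not identifiable}\bigr)\to0,
$$

*uniformly in $x$, $\alpha$, $K$ and $(m_k)$. In particular, if $N=\frac n2(\log n+c+o(1))$ for a fixed $c\in\mathbb R$, the probability of identifiability tends to $e^{-e^{-c}}$.*

This is also the connectivity threshold of Erdős and Rényi (1959), which governs the model with known trusts. By contrast, if $K\ge2$ and every $m_k=2$, the first expert shares a pair with another expert with probability at most $2N/\binom n2$. The overlap hypothesis then requires $N=\Omega(n^2)$.

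**Remark 1 (The sign).** Impose $\max_k|\alpha_k|=1$, as Hosseini et al. do, and require positive trusts to outnumber negative ones. If the true and competing parameters both obey these conventions, then $a=1$ in (2). In every identifiable case above, the trusts are then unique and the reward is unique up to an additive constant.

## 5 Examples

### 5.1 Designs Without Overlap

**A four-cycle.** Let two active experts have $E_1=\{(1,2),(3,4)\}$ and $E_2=\{(2,3),(4,1)\}$. They share no pair, but $\rho=2=n-2$. Summing (3) around the cycle gives

$$
(\lambda_1-\lambda_2)(x_1-x_2+x_3-x_4)=0,
$$

and this is the only restriction on $\lambda_1,\lambda_2$. An admissible reward is therefore identifiable exactly when $x_1+x_3\ne x_2+x_4$. So the exceptional set in Theorem 1 can contain rewards without ties.

**The synthetic model of Hosseini et al.** Their reward is $\sum_{t=1}^{50}\tanh(\theta^\top s_t)$ with $\theta\in\mathbb R^{16}$, and each expert labels 256 pairs inside a private block of trajectories. For $\theta\ne0$, condition (S) holds and $d\le16$. A graph with more than $\binom{18}2=153$ edges contains a forest with 18 edges. One active expert with 154 distinct pairs therefore gives $\rho\ge17$. If the features have a joint density, Theorem 2 almost surely identifies the reward and all trusts.

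### 5.2 Sharpness

Both propositions are proved in Appendix C.

**Proposition 1 (The extra equation is needed).** *For every $d\ge1$ there is a class of cumulative polynomial rewards of effective dimension $d$ with the following property. For every $\theta$, every design and trust vector with $\rho=d$, and almost every $\boldsymbol\tau$, the pair $(R_\theta,\alpha)$ is not identifiable.*

Together with Theorem 2(3), this shows that both outcomes occur at $\rho=d$.

**Proposition 2 (A structural hypothesis is needed).** *There are an analytic class with $d\le2$, a nonconstant true reward, and a design with $\rho=3$ for which identifiability fails on a nonempty open set of trajectory tuples.*

The example uses hexagons inscribed in a conic with opposite sides parallel, a configuration familiar from Pascal's theorem. It satisfies neither (S) nor (F).

### 5.3 Limitations and Future Directions

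Like the theorem they extend, our results concern exact comparison probabilities. They give no error bound for finitely many binary labels and no guarantee for gradient descent.

The null set in Theorem 2 may depend on the true parameter, and overlapping segments of one rollout need not have a joint density. Analyticity excludes ReLU networks. For those, exact recovery can fail because a unit that is inactive on every sampled trajectory may be perturbed without changing any probability. Approximate recovery and quantitative stability are natural next questions.

## 6 Conclusion

Experts with unknown signed trusts can be calibrated through cycles of comparisons or through a shared reward model, without ever answering the same query. The comparison rank accounts for both mechanisms. Generic unrestricted rewards require $\rho=n-2$. Shared analytic rewards require $\rho\ge d$ locally, and $\rho\ge d+1$ is the optimal general condition for global identification. Under random assignment with at least two pairs per expert, unknown trusts leave the identifiability threshold unchanged.

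## Appendix A: Proof for Unrestricted Rewards

**Lemma 1 (Elimination).** *Let $x$ be admissible. A vector $y$ belongs to a parameter set $(y,\alpha')$ equivalent to $(x,\alpha)$ if and only if $y\in L(x)$ and $\lambda_k(y)\ne0$ for all $k\in A$. In that case $\alpha'_k=\alpha_k/\lambda_k(y)$ for $k\in A$. If also $y=ax+b\mathbf 1$, then $a\ne0$ and $\alpha'=\alpha/a$.*

*Proof.* Since $\sigma$ is injective, equivalence means $\alpha'_k\Delta_e y=\alpha_k\Delta_e x$ for all $k$ and $e\in E_k$. For $k\in A$, an untied pair shows that $\alpha'_k\ne0$, so (3) holds with $\lambda_k=\alpha_k/\alpha'_k$. Conversely, take $\alpha'_k=\alpha_k/\lambda_k(y)$ on $A$ and $\alpha'_k=0$ elsewhere. If $y=ax+b\mathbf 1$, an untied pair of each expert gives $a\alpha'_k=\alpha_k$ for every $k$. Finally, $a\ne0$ because $A$ is nonempty. ∎

We use the following published result.

**Lemma 2 (Lovász, 1977; see Raz and Wigderson, 2019, Sections 5–7).** *Let $(U_k)_{k\in A}$ be finitely many nonzero subspaces of $\mathbb R^n$, and put $U_P=\sum_{k\in P}U_k$. For $x$ outside a proper algebraic set,*

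$$
\dim\sum_{k\in A}(U_k\cap x^\perp)=\min_\Pi\sum_{P\in\Pi}(\dim U_P-1),
$$

*where the minimum is over partitions of $A$.*

*Proof of Theorem 1.*

**Step 1: The rank criterion.** If $L(x)=\operatorname{span}\{\mathbf 1,x\}$, Lemma 1 gives identifiability. Otherwise choose $y\in L(x)$ outside this span. For small $\varepsilon\ne0$, all the numbers $\lambda_k(x+\varepsilon y)$ are nonzero. Thus $x+\varepsilon y$ belongs to an equivalent parameter set that violates (2).

**Step 2: The generic rank.** Put $U_k=\operatorname{span}\{b_e:e\in E_k\}$, so that $\dim U_P=\nu(P)$. The rows (4) of expert $k$ lie in $U_k\cap x^\perp$. Together with $b_f$ for one untied pair $f\in E_k$, they span $U_k$. Hence they span $U_k\cap x^\perp$, and the row space of $M(x)$ is $\sum_k(U_k\cap x^\perp)$.

For any partition $\Pi$, this space lies in $\sum_{P\in\Pi}(U_P\cap x^\perp)$. Each summand has dimension $\nu(P)-1$ by admissibility, so the rank is at most $\rho$. Lemma 2 gives generic equality.

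**Step 3: Ratios of trusts.** By Lemma 1, applied to vectors of $L(x)$ near $x$, the ratio $\alpha_k/\alpha_l$ is determined exactly when $\lambda_k=\lambda_l$ on $L(x)$. This says that merging $k$ and $l$ into one expert leaves $L(x)$ unchanged. By Step 2, for generic $x$ this happens exactly when merging leaves $\rho$ unchanged. The merged design has comparison rank equal to the minimum in (5) over partitions that keep $k$ and $l$ together. ∎

## Appendix B: Proof for Shared Rewards

Throughout, $R=R_\theta$ is nonconstant and $x=R(\boldsymbol\tau)$. We use two standard consequences of analyticity.

- **(A1)** If $Q$ is a nonzero polynomial on $\mathbb R^n$, then $Q(x)\ne0$ for almost every $\boldsymbol\tau$. Indeed, $R(\mathcal T)$ contains an interval, so $Q(R(\boldsymbol\tau))$ is a nonzero analytic function on the connected set $\mathcal T^n$.
- **(A2)** If an analytic function $h\not\equiv0$ on $\mathcal T$ vanishes at $\xi$, then some derivative $\partial^\gamma h$, possibly $h$ itself, vanishes at $\xi$ and has nonzero gradient there. Take a suitable $\gamma$ of order one less than the order of vanishing.

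**Lemma 3 (Splicing).** *Assume (S), and let $g$ be analytic on $\mathcal T$ with $\partial_u\partial_v(g\circ\iota)\equiv0$. If $\nabla g$ and $\nabla R$ are linearly dependent everywhere, then $g\in\operatorname{span}\{1,R\}$. This applies in particular to every $g\in\mathcal G_{\theta'}$, for every $\theta'$.*

*Proof.* Near $\iota(0,0)$ we have $\nabla R\ne0$, so $R$ can serve as the first coordinate on a small coordinate box. The function $g$ is independent of the other coordinates, so $g=\varphi(R)$ there for a smooth $\varphi$. Near $(0,0)$,

$$
0=\partial_u\partial_v(g\circ\iota)=\varphi''(R\circ\iota)\,\partial_u(R\circ\iota)\,\partial_v(R\circ\iota).
$$

Thus $\varphi$ is affine on an interval around $R(\iota(0,0))$. So $g=aR+b$ on an open set, and by analyticity on all of $\mathcal T$. For the last assertion, differentiate the identity in (S) with respect to $\theta'$. ∎

The next lemma is the core of the argument. It allows any pattern of reuse among the trajectories.

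**Lemma 4 (Generic exclusion).** *Let $W(x)$ be a $c\times n$ polynomial matrix of generic rank $c$ with $W(x)\mathbf 1=0$. Let $g_\eta(\tau)$ be analytic on $\Xi\times\mathcal T$, where $\Xi$ is an open subset of a Euclidean space. Suppose that, for every $\eta$,*

$$
g_\eta\notin\operatorname{span}\{1,R\},\qquad
\dim\operatorname{span}\{1,g_\eta,\partial_{\eta_1}g_\eta,\partial_{\eta_2}g_\eta,\dots\}\le c+1. \tag{6}
$$

*Assume one of the following:*

- *(i) for every $\eta$, the gradients of $g_\eta$ and $R$ are linearly independent somewhere;*
- *(ii) the design satisfies (F), and $W$ consists of the rows (4) with $k\in A$, $f=f_k$ and $e\in E_k\setminus\{f_k\}$, for fixed pairs $f_k\in E_k$.*

*Then, for almost every $\boldsymbol\tau$, there is no $\eta\in\Xi$ with $W(x)g_\eta(\boldsymbol\tau)=0$.*

*Proof.* Choose a set $I$ of $c$ columns whose minor is a nonzero polynomial. Let $\Omega\subseteq\mathcal T^n$ be the open set on which this minor is nonzero and $x$ has distinct entries. By (A1), its complement is null.

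A *test* is a linear combination of values and partial derivatives of a function $g$ at $\tau_1,\dots,\tau_n$, with coefficients analytic on $\Omega$, that vanishes when $g$ is constant. For a $c$-tuple $\Lambda$ of tests, define

$$
\Phi(\eta,\boldsymbol\tau)=\Lambda(g_\eta;\boldsymbol\tau),\qquad
Z_\Lambda=\{(\eta,\boldsymbol\tau)\in\Xi\times\Omega:\ \Phi=0,\ \operatorname{rank}\partial_{\boldsymbol\tau}\Phi=c\}.
$$

We show that each $Z_\Lambda$ has null projection to $\Omega$, and that countably many such sets cover all solutions in $\Xi\times\Omega$.

**Step 1: Each projection is null.** The set $Z_\Lambda$ is a smooth manifold by the implicit function theorem. At any of its points, the linear map $\Lambda(\,\cdot\,;\boldsymbol\tau)$ annihilates the two independent functions $1$ and $g_\eta$. The columns of $\partial_\eta\Phi$ are the images of the functions $\partial_{\eta_j}g_\eta$ under this map. Therefore (6) gives $\operatorname{rank}\partial_\eta\Phi\le c-1$.

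Since $\partial_{\boldsymbol\tau}\Phi$ is onto, there is a vector $v$ with $(\partial_{\boldsymbol\tau}\Phi)v$ outside the image of $\partial_\eta\Phi$. No tangent vector of $Z_\Lambda$ projects to $v$. Every point of $Z_\Lambda$ is thus critical for the projection to $\Omega$, and Sard's theorem shows that the image is null.

**Step 2: Covering the solutions in case (i).** On $\Omega$, row reduction turns $W(x)g(\boldsymbol\tau)=0$ into

$$
F_i(g;\boldsymbol\tau):=g(\tau_i)+\sum_{j\notin I}w_{ij}(x)\,g(\tau_j)=0\qquad(i\in I),
$$

with rational coefficients $w_{ij}$. Each $F_i$ is a test because $W\mathbf 1=0$. Fix a solution $(\eta,\boldsymbol\tau)$. For each $i\in I$, choose a test $\Lambda_i$ and a direction $v_i$ for moving $\tau_i$ as follows.

*First kind: $\nabla R$ and $\nabla g_\eta$ are independent at $\tau_i$.* Take $\Lambda_i=F_i$, and choose $v_i$ orthogonal to $\nabla R(\tau_i)$ but not to $\nabla g_\eta(\tau_i)$.

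*Second kind: they are dependent at $\tau_i$.* By (i), some minor

$$
J[g]=\partial_aR\,\partial_bg-\partial_bR\,\partial_ag
$$

is not identically zero for $g=g_\eta$. It vanishes at $\tau_i$. By (A2), there is a $\gamma$ such that $\partial^\gamma J[g_\eta]$ vanishes at $\tau_i$ and has a nonzero derivative there in some direction $v_i$. Take $\Lambda_i(g;\boldsymbol\tau)=\partial^\gamma J[g](\tau_i)$, which is a test.

All the chosen tests vanish at the solution. Consider the $c\times c$ matrix whose $(i,j)$ entry is the derivative of $\Phi_i$ when $\tau_j$ moves along $v_j$. Its diagonal entries are nonzero.

If $j$ is of the first kind, this motion leaves $x$ unchanged to first order, and $g(\tau_j)$ occurs only in $F_j$. So column $j$ vanishes off the diagonal. If $i$ is of the second kind, $\Phi_i$ depends on no trajectory except $\tau_i$. So row $i$ vanishes off the diagonal. Listing the first kind before the second makes the matrix triangular, and hence invertible.

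The solution therefore lies in $Z_\Lambda$. There are only countably many choices of kinds, minors and multi-indices.

**Step 3: Covering the solutions in case (ii).** Fix a solution, and consider the equation of $e=(i,j)\in E_k\setminus\{f_k\}$. With all other trajectories held fixed, its left side is the following function of $\tau_i$:

$$
(\Delta_{f_k}x)\,g_\eta(\tau_i)-\bigl(\Delta_{f_k}g_\eta(\boldsymbol\tau)\bigr)R(\tau_i)+\text{constant}.
$$

It is nonconstant, since $\Delta_{f_k}x\ne0$ and $g_\eta\notin\operatorname{span}\{1,R\}$. By (A2), some derivative of this equation in $\tau_i$, possibly of order zero, vanishes at the solution and has nonzero gradient in $\tau_i$. That derivative is a test, which we call $\Lambda_e$.

By (F), no other equation involves $\tau_i$. Hence $\partial_{\boldsymbol\tau}\Phi$ has rank $c$ at the solution. Again there are countably many choices, and Step 1 finishes the proof. ∎

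*Proof of Theorem 2.* There are countably many designs and active sets, and the constructions below depend on $\alpha$ only through $A$. It suffices to find a null set for each of them.

**Step 1: A system of $\rho$ equations.** Under (F), let $W$ be the matrix in Lemma 4(ii). It has $\rho$ rows, which are independent when $x$ has distinct entries. Otherwise (S) holds, and we let $W$ consist of $\rho$ generically independent rows of $M$, which exist by Theorem 1(2).

By (A1) and Theorem 1(2), for almost every $\boldsymbol\tau$ the vector $x$ has distinct entries and $\ker W(x)=L(x)$. For a function $g$, abbreviate $W(x)g(\boldsymbol\tau)$ to $Wg$. The families used below consist of functions in the spaces $\mathcal G_{\theta'}$ that lie outside $\operatorname{span}\{1,R\}$. They satisfy Lemma 4(ii) under (F), and Lemma 4(i) under (S) by Lemma 3.

**Step 2: Global identifiability.** Suppose that $\rho\ge d+1$. The set

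$$
\Xi=\{\theta'\in\Theta:R_{\theta'}\notin\operatorname{span}\{1,R\}\}
$$

is open, because linear independence is witnessed by a nonzero $3\times3$ determinant of function values. On this set, $\dim\mathcal G_{\theta'}\le d+2\le\rho+1$. Lemma 4 shows that, for almost every $\boldsymbol\tau$, no $\theta'\in\Xi$ has $WR_{\theta'}=0$.

Every equivalent competitor satisfies $WR_{\theta'}=0$ by Lemma 1. It therefore has $R_{\theta'}=aR+b$ on $\mathcal T$, and Lemma 1 gives $a\ne0$ and $\alpha'=\alpha/a$. This proves part 1.

**Step 3: The rank on the tangent space.** Let $\theta$ be regular. Choose a subspace $\mathcal H\subset\mathcal G_\theta$ of dimension $\min(\rho,d)$ that meets $\operatorname{span}\{1,R\}$ only in zero. Parametrize its nonzero elements by their coordinates in a basis. The span in (6) then has dimension $\min(\rho,d)+1$, so Lemma 4 shows that $W$ is injective on $\mathcal H$ for almost every $\boldsymbol\tau$. Since $W$ has $\rho$ rows and annihilates $1$ and $R$,

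$$
\operatorname{rank}\bigl(W|_{\mathcal G_\theta}\bigr)=\min(\rho,d). \tag{7}
$$

Fix such a $\boldsymbol\tau$, and put $F(\theta')=WR_{\theta'}$. The derivative of $F$ at $\theta$ has image $W\mathcal G_\theta$, so its rank is also given by (7).

**Step 4: Local identifiability when $\rho\ge d$.** Choose $d$ rows $W_0$ of $W$ such that $F_0(\theta')=W_0R_{\theta'}$ is a submersion at $\theta$. Choose $\xi_0,\xi_1\in\mathcal T$ with $R(\xi_0)\ne R(\xi_1)$. There is a neighborhood of $\theta$ on which $F_0$ is a submersion, $R_{\theta'}(\xi_0)\ne R_{\theta'}(\xi_1)$, and the zero set $Z$ of $F_0$ is a connected manifold.

For $\theta'\in Z$, the map $W_0$ has rank $d$ on $\mathcal G_{\theta'}$, whose dimension is at most $d+2$. Its kernel there is therefore exactly $\operatorname{span}\{1,R_{\theta'}\}$. Along any smooth path in $Z$, the derivative of the reward lies in this kernel. Consequently

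$$
\frac{R_{\theta'}-R_{\theta'}(\xi_0)}{R_{\theta'}(\xi_1)-R_{\theta'}(\xi_0)}
$$

has zero derivative along the path. Every reward with parameter in $Z$ is thus an affine function of $R$. All equivalent competitors in the neighborhood lie in $Z$, so Lemma 1 gives local identifiability.

**Step 5: Failure when $\rho<d$.** By (7), $F$ is a submersion at $\theta$, and the kernel of $W$ on $\mathcal G_\theta$ has dimension at least three. Hence there is a parameter direction $u$ with $W\partial_uR_\theta=0$ and $\partial_uR_\theta\notin\operatorname{span}\{1,R\}$. The implicit function theorem gives a path $\theta(s)$ in $F^{-1}(0)$ with $\theta(0)=\theta$ and initial velocity $u$.

Choose a linear combination of three point evaluations that annihilates $1$ and $R$ but not $\partial_uR_\theta$. Applying it to $R_{\theta(s)}$ shows that $R_{\theta(s)}\notin\operatorname{span}\{1,R\}$ for small $s\ne0$. Moreover, $\lambda_k(R_{\theta(s)}(\boldsymbol\tau))\to1$ as $s\to0$. Lemma 1 supplies equivalent trusts, so local identifiability fails. This completes part 2.

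**Step 6: Linear classes.** Here $\mathcal G_\theta=\operatorname{span}\{1,\phi_1,\dots,\phi_p\}$ contains every competing reward, and every nonconstant reward is regular. If $\rho\ge d$, equation (7) shows that the kernel of $W$ on this space is $\operatorname{span}\{1,R\}$, which gives identifiability. If $\rho<d$, Step 5 applies. ∎

## Appendix C: Proofs of Sharpness

*Proof of Proposition 1.* On $\mathcal T=\mathbb R^2$, put $\phi_j(z_1,z_2)=z_1^{j+1}+z_2^{j+1}$ for $0\le j\le d+1$. For $\theta\in\mathbb R^d$, define

$$
R_\theta=\phi_0+\sum_{j=1}^d\theta_j\phi_j+\|\theta\|^2\phi_{d+1}.
$$

These are cumulative rewards, so (S) holds. The space $\mathcal G_\theta$ has the basis $1$, $R_\theta$ and $\phi_j+2\theta_j\phi_{d+1}$ for $1\le j\le d$. Thus the effective dimension is $d$, and every parameter is regular. Comparing coefficients of $\phi_0$ shows that $R_{\theta'}\notin\operatorname{span}\{1,R_\theta\}$ whenever $\theta'\ne\theta$.

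**Step 1: A second solution.** Let $\rho=d$, and take $W$ as in Appendix B. The space $\operatorname{span}\{1,\phi_0,\dots,\phi_{d+1}\}$ has dimension $d+3$, so the kernel of $W$ on it has dimension at least three. Subtracting multiples of $1$ and $R_\theta$ gives a nonzero kernel element

$$
h=\sum_{j=1}^d u_j\phi_j+w\phi_{d+1}.
$$

For almost every $\boldsymbol\tau$, we have $u\ne0$, because Lemmas 3 and 4 applied to the constant family $\phi_{d+1}$ give $W\phi_{d+1}\ne0$. Also, (7) gives $h\notin\mathcal G_\theta$, which means $w\ne2\theta^\top u$.

Put $s=(w-2\theta^\top u)/\|u\|^2\ne0$. Then $\|\theta+su\|^2=\|\theta\|^2+sw$, and so $R_{\theta+su}=R_\theta+sh$. This is a second solution of $WR_{\theta'}=0$.

**Step 2: The competing trusts exist.** For $k\in A$, choose $e\in E_k$ and append the row $b_e^\top$ to $W$. The new matrix has generic rank $d+1$, since $W(x)x=0$ while $b_e^\top x\ne0$. Apply Lemma 4(i) to this matrix and the family $\{R_{\theta'}:\theta'\ne\theta\}$. For almost every $\boldsymbol\tau$, no such solution has $\lambda_k=0$. Doing this for every $k\in A$ and using Lemma 1 proves the proposition. ∎

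*Proof of Proposition 2.* Let $\mathcal T=(1,2)$. The rewards are $\sqrt{Q(t)}$, where $Q$ ranges over polynomials of degree at most two that are positive on $[1,2]$. Each space $\mathcal G_\theta$ is contained in the span of $1$ and the three functions $t^j/\sqrt Q$ with $0\le j\le2$, so $d\le2$. The true reward is $R(t)=t$.

Give three active experts the opposite sides of a hexagon:

$$
E_1=\{(1,2),(4,5)\},\qquad E_2=\{(2,3),(5,6)\},\qquad E_3=\{(3,4),(6,1)\}.
$$

The finest partition gives 3 in (5), and all others give 4. Hence $\rho=3$.

**Step 1: A family of ambiguous tuples.** Take $(t_0,s,h,\psi_1,\psi_2,\psi_3)$ in a small neighborhood of $(1.5,\,1,\,0.01,\,1.3,\,1.4,\,1.5)$. Define

$$
(\varphi_1,\dots,\varphi_6)=(\psi_1-h,\ \psi_2+h,\ \psi_3-h,\ \psi_1+h,\ \psi_2-h,\ \psi_3+h),
\qquad \tau_i=t_0+s\cos\varphi_i .
$$

These are six distinct points of $(1,2)$. The function $R'(t)=\sqrt{s^2-(t-t_0)^2}$ belongs to the class, is not affine, and satisfies

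$$
\frac{R'(\tau_i)-R'(\tau_j)}{\tau_i-\tau_j}=-\cot\frac{\varphi_i+\varphi_j}2\ne0 .
$$

Each expert's two pairs have the same angle sum. By Lemma 1, $R'$ belongs to an equivalent parameter set.

**Step 2: The family is open.** The two points with angles $\psi_j-h$ and $\psi_j+h$ have half-sum $u_j=t_0+s\cos h\cos\psi_j$ and half-difference $w_j=s\sin h\sin\psi_j$. Therefore

$$
w_j^2=s^2\sin^2h-\tan^2h\,(u_j-t_0)^2\qquad(j=1,2,3).
$$

The three $u_j$ are distinct, so the tuple $\boldsymbol\tau$ determines this quadratic. It then determines $h,t_0,s$, and finally each $\psi_j$. The map from our six parameters to $\boldsymbol\tau\in\mathbb R^6$ is thus continuous and injective. Its image is open by invariance of domain. ∎

## Appendix D: Proof for Random Designs

*Proof of Theorem 3.*

**Step 1: Reductions.** Let $X$ count the trajectories that are never compared. If $N=\frac n2(\log n+c+o(1))$, then for each fixed $j$,

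$$
\mathbb E\binom Xj=\binom nj\left(\frac{(n-j)(n-j-1)}{n(n-1)}\right)^N\longrightarrow\frac{e^{-jc}}{j!}.
$$

So $X$ converges to a Poisson variable, and $\Pr(X=0)\to e^{-e^{-c}}$. For $n\ge3$, an uncompared trajectory prevents identifiability. The second assertion of the theorem therefore follows from the first.

Fix $C>0$. If $N<\frac n2(\log n-C)$, monotonicity gives $\Pr(X=0)\le e^{-e^{C}}+o(1)$. We will prove that the probability in the theorem is $o(1)$, uniformly for $N\ge\frac n2(\log n-C)$. Letting $C\to\infty$ then completes the proof.

Split each expert's draws into groups of two or three, and treat the groups as separate experts. This can only enlarge $L(x)$. We may thus assume that $m_k\in\{2,3\}$, so that $N/3\le K\le N/2$. Call $S\subseteq\{1,\dots,n\}$ *rigid* for a subspace of $\mathbb R^n$ if every $y$ in the subspace is an affine function of $x$ on $S$.

**Step 2: A large rigid set appears.** Reveal the experts in order, and let $L_t$ be the solution space of the first $t$ of them. Suppose that $L_t$ has no rigid set of size at least $19n/20$.

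For a pair $e$, define the functional $\mu_e(y)=\Delta_e y/\Delta_e x$ on $L_t$. Condition on the next expert's first pair $e$, and define

$$
i\sim j\quad\Longleftrightarrow\quad y_i-y_j=\mu_e(y)(x_i-x_j)\ \text{ for all }y\in L_t .
$$

This is an equivalence relation whose classes are rigid. They all have size below $19n/20$, so the expert's second pair $f$ joins different classes with probability at least $1/20$. In that event $\mu_f\ne\mu_e$, and hence $\dim L_{t+1}<\dim L_t$.

The dimension can drop at most $n$ times, and rigid sets stay rigid. The probability that $L(x)$ has no rigid set of size at least $19n/20$ is therefore at most

$$
\Pr\bigl(\operatorname{Bin}(K,1/20)\le n\bigr)=o(1),
$$

because $K\ge\frac n6(\log n-C)$.

**Step 3: What can stop the set from growing.** Call an expert *good* for a set $B$ if exactly one of its drawn pairs meets $B$, and that pair has exactly one endpoint in $B$.

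Suppose that the complement $S$ of $B$ is rigid and that expert $k$ is good for $B$. One of its pairs lies in $S$, so $\lambda_k(y)$ equals the slope of $y$ on $S$ for every $y\in L(x)$. Its crossing pair then extends the rigid set by one point.

Now suppose that a large rigid set exists, that every trajectory is compared, and that identifiability fails. Take a rigid set of maximum size. By Theorem 1(1), its complement $B$ is nonempty. Moreover, $|B|\le n/20$, no expert is good for $B$, and some expert meets $B$.

**Step 4: No such complement exists.** Fix $B$ of size $s\le n/20$. A uniform pair meets $B$ with probability at most $2s/n$. It has exactly one endpoint in $B$ with probability at least $\frac{2s}n(1-\frac sn)$. Thus expert $k$ is good with probability at least

$$
m_k\frac{2s}n\Bigl(1-\frac sn\Bigr)\Bigl(1-\frac{2s}n\Bigr)^2\ge m_k\frac{2s}n\Bigl(1-\frac{5s}n\Bigr).
$$

An expert who meets $B$ without being good has a pair inside $B$ or two pairs meeting $B$. This has probability at most $3(s/n)^2+3(2s/n)^2=15s^2/n^2$.

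Put $\ell=2N/n\ge\log n-C$. By independence of the experts, the probability that $B$ has the properties in Step 3 is at most

$$
K\,\frac{15s^2}{n^2}\exp\Bigl(-(N-3)\frac{2s}n\Bigl(1-\frac{5s}n\Bigr)\Bigr)
\le\frac{6s^2\ell}{n}\exp\Bigl(-s\ell\Bigl(1-\frac{5s}n\Bigr)\Bigr).
$$

The right side decreases in $\ell$ for $\ell\ge2$. For large $n$, it is therefore at most

$$
\frac{6s^2\log n}{n}\;n^{-s}\,e^{Cs}\,n^{5s^2/n}.
$$

For $n\ge400$ we have $n^{5s^2/n}\le2s^{s/2}$. When $s\le2$, this follows from $n^{20/n}\le2$. When $3\le s\le n/20$, it follows from

$$
\frac{\log s}s\ge\frac{\log(n/20)}{n/20}\ge\frac{10\log n}n .
$$

There are at most $n^s/s!$ sets of size $s$. Summing over all of them bounds the probability by

$$
\frac{12\log n}{n}\sum_{s\ge1}\frac{s^2e^{Cs}s^{s/2}}{s!}=O_C\Bigl(\frac{\log n}n\Bigr),
$$

since the series converges. None of these estimates depends on $x$, the trusts or the experts' workloads. Together with Steps 1 and 2, this proves the theorem. ∎
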